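# Damping, sampling and the worst-case rate of the Hanke–Raus rule for iteratively regularized stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively regularized stochastic gradient descent (IRSGD) adds a damping term to SGD and is stopped by the Hanke–Raus rule, which does not use the noise level $\delta$. We ask whether the damping makes this rule more accurate. For linear systems, a constant step size and damping of order $k^{-\gamma}$, we determine the exact worst-case order of the error in every moment. We assume a source condition of order $0<\nu\le 1/2$ with $\gamma(2\nu+1)>1$, an initial residual bounded below, and a standard noise condition. For $\nu=1/2$ and $\gamma\ge1$, the order is $\delta^{\gamma/(4\gamma-2)}$ for one equation, but only $\delta^{1/4}$ for two or more, because the rule can select an accidental dip of the residual. Using two consecutive residuals restores the one-equation order, and harmonic damping is then best for every $\nu\le1/2$. For $\nu=1/2$, suitable harmonic damping and residuals bounded below by a multiple of $\delta$, the modified rule also attains the optimal order $\delta^{1/2}$ for nonlinear systems under the tangential cone condition.

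## 1. Introduction

We study the stable solution of a system of ill-posed equations
$$F_i(u)=y_i^\dagger,\qquad i=0,\dots,P-1,\tag{1.1}$$
where $F_i:\mathfrak D\subset U\to Y_i$ act between real Hilbert spaces. We write (1.1) as $F(u)=y^\dagger$ in $Y=Y_0\times\dots\times Y_{P-1}$. A solution $u^\dagger$ is to be recovered from data $y^\delta$ whose noise level $\delta:=\|y^\delta-y^\dagger\|>0$ is unknown.

The basic iterative method for (1.1) is the Landweber iteration. Scherzer [13] added to it a damping term that pulls the iterates towards the initial guess $u_0$. For large $P$, it is cheaper to use one randomly chosen equation per step, as in stochastic gradient descent (SGD) [8]. Bajpai, Mittal and Giri [1] combined the two ideas in the IRSGD method
$$u_{k+1}^\delta=u_k^\delta-\omega F_{i_k}'(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)-\lambda_k(u_k^\delta-u_0),\qquad u_0^\delta=u_0,\tag{1.2}$$
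where the indices $i_k$ are independent and uniform. We take a constant step size $\omega>0$ and
$$\lambda_k=b\,(k+k_0)^{-\gamma},\qquad b,\gamma>0,\quad k_0\ge1,\quad \lambda_0<\tfrac12 .$$

When $\delta$ is known, order-optimal stopping rules are available for stochastic iterations. Jahn, Pillaud-Vivien and Schertzer [7] treat the discrepancy principle for linear SGD. Jin [9] treats loping stochastic mirror descent, including nonlinear systems under tangential cone and range invariance conditions.

When $\delta$ is unknown, one may follow Hanke and Raus [5] and minimize $(k+a)\|F(u_k^\delta)-y^\delta\|^2$ over $k$. By Bakushinskii's veto [2], convergence then requires a restriction on the noise. For deterministic linear methods, rates are known under Muckenhoupt-type noise conditions [10, 11]. They are generally suboptimal unless the solution satisfies an additional regularity condition. The nonlinear Landweber iteration is considered in [6, 12]. For stochastic methods, the results known to us [1, 14] concern convergence without rates.

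The analysis in [1] treats the damping as a summable perturbation, so it does not distinguish IRSGD from SGD. The experiments there use $\gamma=2$ and $\gamma=3$ and report a benefit from damping. This leads to our question: *does damping improve the accuracy of the Hanke–Raus rule, and how fast should it decay?*

For a source condition of order $0<\nu\le\frac12$ with $\gamma(2\nu+1)>1$, put
$$g=\min\{\gamma,1\},\qquad \theta=\frac{2\nu}{2\nu+1},\qquad \sigma=1-\frac1{g(2\nu+1)},\qquad q=\frac{2\gamma}{2\gamma-1}.\tag{1.3}$$
Then $0<\sigma<\sigma q\le1$. The optimal order with known noise level is $\delta^\theta$. Under Assumptions 2.1 and 2.2 below, our main results are the following.

- For one linear equation, the exact worst-case order of the Hanke–Raus rule is $\delta^{\theta\sigma q}$. The exponent is largest at $\gamma=1$, where it equals $2\theta^2$, twice the exponent without damping.
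- For linear systems with $P\ge2$, the exact worst-case order in every moment is only $\delta^{\theta\sigma}$. This equals $\delta^{\theta^2}$ for all $\gamma\ge1$, so sampling cancels the gain. On some systems a polynomial loss occurs with probability tending to one.
- A rule based on two consecutive residuals has exact worst-case order $\delta^{\theta\sigma q}$ for linear systems with any $P$.
- For nonlinear systems with $\nu=\frac12$, $\gamma=1$, $b>2$ and the noise condition of [1], this rule attains the optimal order $\delta^{1/2}$. No range invariance, Lipschitz continuity of $F'$ or smallness of the source element is needed.

The worst case is taken over systems, solutions and noise, and the solution may depend on $\delta$.

Damping helps by keeping the residual above a multiple of $\lambda_k$, which prevents premature minima of the functional. Turning such a lower bound into a rate is a known idea from the deterministic theory, where it gives the optimal order at the saturation index [5, 10]. We also use Scherzer's way of inserting the source condition into a one-step estimate [13], a splitting into mean and fluctuation as in [7], and a dual variable as in [9]. Non-summable damping goes back to Halpern [4]. The contributions here are the exact exponents, the estimates at an index that depends on the whole sample path, and the failure of the residual lower bound under sampling.

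**Outline.** Section 2 gives the assumptions, the stopping rules and the basic estimates. Section 3 proves the rates. Section 4 shows that they are sharp and discusses the choice of damping. Section 5 concludes.

## 2. IRSGD with polynomial damping in Hilbert spaces

Let $\mathcal F_k$ be generated by $i_0,\dots,i_{k-1}$. For a random scalar or vector, write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, where $1\le p<\infty$ is arbitrary. Let $k_\infty\le\infty$ be the first index with $u_k^\delta\notin\mathfrak D$. For $k<k_\infty$, set
$$e_k=u_k^\delta-u^\dagger,\quad X_k=\|e_k\|^2,\quad r_k=F(u_k^\delta)-y^\delta,\quad s_k=\|F_{i_k}(u_k^\delta)-y_{i_k}^\delta\|.$$
For $k\ge k_\infty$, we set $X_k$, $r_k$ and $s_k$ equal to zero. Finally, let
$$\rho_k^2=\|r_k\|^2+\|r_{k+1}\|^2,\qquad t_k=(k+1)^g,\qquad A=F'(u^\dagger),\qquad \xi=y^\delta-y^\dagger.$$

### 2.1. Assumptions

**Assumption 2.1.**

(i) Either the $F_i$ are bounded linear operators, $\mathfrak D=U$ and $\eta=0$ (*the linear case*), or $\mathfrak D$ is the closed ball of radius $R_0$ about $u^\dagger$ and $\|u_0-u^\dagger\|\le R_0/2$.

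(ii) On $\mathfrak D$, each $F_i$ is Fréchet differentiable, $\|F_i'(u)\|\le L$, and
$$\|F_i(\bar u)-F_i(u)-F_i'(u)(\bar u-u)\|\le\eta\|F_i(\bar u)-F_i(u)\|,\qquad 0\le\eta<1.\tag{2.1}$$
The step size satisfies $2\omega L^2\le1-\eta$.

(iii) $u_0-u^\dagger=(A^*A)^\nu w$, where $\|w\|\le R$, $0<\nu\le\frac12$ and $\gamma(2\nu+1)>1$.

(iv) $\|F(u_0)-y^\dagger\|\ge m>0$.

For a fixed problem, (iv) says only that $u_0$ is not already a solution. We fix $a\ge1$ and compare two rules. The first is the one used in [1].

**Rule 1 (Hanke–Raus).** Let $k_*$ be the smallest minimizer of $\Psi_1(k)=(k+a)\|r_k\|^2$ over $0\le k<k_\infty$.

**Rule 2 (Two residuals).** Let $k_{**}$ be the smallest minimizer of $\Psi_2(k)=(k+a)\rho_k^2$ over $0\le k<k_\infty-1$.

Both rules are computed from the same residuals.

**Assumption 2.2 (Noise condition).** For some $\varkappa>0$, one of the following holds.

(N1) Along every sample path, $\|r_k\|\ge\varkappa\delta$ for all $k<k_\infty$.

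(N2) The problem is linear, and the spectral measure $\mathfrak m$ of $AA^*$ associated with $\xi$ satisfies
$$\varkappa^2\tau\int_{(\tau,\infty)}\mu^{-1}\,d\mathfrak m(\mu)\le\mathfrak m([0,\tau]),\qquad0<\tau\le1 .$$

**Remark 2.1.** Condition (N1) is that of [1], and (N2) is the Muckenhoupt condition of [10]. The latter does not involve the iterates and allows $A$ to have dense range. For example, it holds if $AA^*$ has eigenvalues $j^{-\alpha}$ and the squared coefficients of $\xi$ are proportional to $j^{-\alpha'}$, with $1<\alpha'<1+\alpha$.

Throughout, $\delta\le\min\{1,m/2\}$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $p$, $P$ and the parameters of the method and of the assumptions. They never depend on $\delta$, the iteration index or the sample path.

### 2.2. Analysis for the heuristic rules

Define $\tau_0=0$ and $\tau_{k+1}=(1-\lambda_k)\tau_k+1$. Induction gives $\tau_k\le\min\{k,1/\lambda_k\}\lesssim t_k$.

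**Lemma 2.1.** *Let Assumption 2.1 hold. Along every sample path, for $z\in\mathfrak D$ and finite $k\le k_\infty$,*
$$\|u_k^\delta-z\|^2\le\|u_0-z\|^2+Ct_k\|F(z)-y^\delta\|^2.\tag{2.2}$$
*This estimate uses only (i) and (ii). Moreover, with $c_0=\omega(1-\eta)/8$, for all $\varepsilon>0$ and $k\ge0$,*
$$X_{k+1}\le(1-\lambda_k)X_k-c_0s_k^2+\varepsilon\|r_k\|^2+C_\varepsilon(\lambda_k^{2\nu+1}+\delta^2).\tag{2.3}$$
*Both estimates also hold for $\delta=0$.*

*Proof.* Since (2.3) is trivial for $k\ge k_\infty$, let $k<k_\infty$. Let $d_k$ be the sampled gradient in (1.2), so that $\|d_k\|\le Ls_k$. Put
$$\tilde\omega=\frac{\omega}{1-\lambda_k},\qquad \tilde u=u_k^\delta-\tilde\omega d_k,\qquad \delta_z=\|F(z)-y^\delta\|.$$
Then $u_{k+1}^\delta=(1-\lambda_k)\tilde u+\lambda_ku_0$. By (2.1),
$$\langle d_k,u_k^\delta-z\rangle\ge(1-\eta)s_k^2-2s_k\delta_z.$$
Since $\tilde\omega L^2\le1-\eta$, Young's inequality yields
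$$\|\tilde u-z\|^2\le\|u_k^\delta-z\|^2-\frac{\tilde\omega(1-\eta)}2s_k^2+\frac{8\tilde\omega}{1-\eta}\delta_z^2.\tag{2.4}$$
By convexity,
$$\|u_{k+1}^\delta-z\|^2\le(1-\lambda_k)\|u_k^\delta-z\|^2+\lambda_k\|u_0-z\|^2+C\delta_z^2.$$
Induction gives (2.2) with $\tau_k$ in place of $t_k$.

Now take $z=u^\dagger$ in (2.4) and expand $e_{k+1}=(1-\lambda_k)(\tilde u-u^\dagger)+\lambda_ke_0$. We obtain
$$X_{k+1}\le(1-\lambda_k)^2X_k-2c_0s_k^2+2\lambda_k(1-\lambda_k)|\langle e_0,e_k\rangle|+C(\lambda_ks_k+\lambda_k^2+\delta^2).$$
By (2.1), $\|Ae_k\|\le2(\|r_k\|+\delta)$. The source condition, the interpolation inequality and Young's inequality therefore give
$$2|\langle e_0,e_k\rangle|\le2R\|Ae_k\|^{2\nu}\|e_k\|^{1-2\nu}\le X_k+C(\|r_k\|+\delta)^{2\theta}.$$
As $1/(1-\theta)=2\nu+1$, we have
$$C\lambda_k(\|r_k\|+\delta)^{2\theta}\le\varepsilon(\|r_k\|^2+\delta^2)+C_\varepsilon\lambda_k^{2\nu+1}.$$
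Together with $C\lambda_ks_k\le c_0s_k^2+C'\lambda_k^2$ and $\lambda_k^2\le\lambda_k^{2\nu+1}$, this proves (2.3). ∎

Estimate (2.3) gains only the sampled residual but loses a fraction of the full one. The next lemma absorbs this loss in every moment.

**Lemma 2.2.** *Let Assumption 2.1 hold, let $\delta\ge0$, and let $\pi_k\ge0$ be deterministic weights. Put*
$$H_n=\pi_0X_0+\sum_{k<n}\big((1-\lambda_k)\pi_{k+1}-\pi_k\big)_+X_k+\sum_{k<n}\pi_{k+1}(\lambda_k^{2\nu+1}+\delta^2).$$
*Then, uniformly in $n$ and the weights,*
$$\Big\|\max_{k\le n}\pi_kX_k+\sum_{k<n}\pi_{k+1}\|r_k\|^2\Big\|_p\lesssim\|H_n\|_p .$$

*Proof.* Let $D=\sum_{k<n}\pi_{k+1}\|r_k\|^2$ and $D'=\sum_{k<n}\pi_{k+1}s_k^2$. These variables take finitely many values. Multiplying (2.3) by $\pi_{k+1}$ and summing shows that both $\max_{k\le n}\pi_kX_k$ and $c_0D'$ are at most $\varepsilon D+C_\varepsilon H_n$.

We use the dual Doob inequality (see [3]): for nonnegative random variables $f_k$,
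$$\Big\|\sum_k\mathbb E[f_k\mid\mathcal F_k]\Big\|_p\le p\,\Big\|\sum_kf_k\Big\|_p.$$
Since $\mathbb E[s_k^2\mid\mathcal F_k]=\|r_k\|^2/P$, it gives $\|D\|_p\le Pp\|D'\|_p$. The choice $\varepsilon=c_0/(2Pp)$ completes the proof. ∎

The linear theory uses the polynomials
$$\phi_0=1,\qquad\phi_{k+1}(\mu)=(1-\lambda_k-\mu)\phi_k(\mu)+\lambda_k,\qquad0\le\mu\le\tfrac12.$$
They satisfy
$$\lambda_k\le\phi_k\le1,\qquad1-\phi_k(\mu)\lesssim\mu t_k,\qquad\mu\phi_k(\mu)\lesssim\frac1{t_k},\qquad\lim_{k\to\infty}\frac{\phi_k(\mu)}{\lambda_k}=\frac1\mu\quad(\mu>0).\tag{2.5}$$
Indeed, induction gives the first bound and $1-\phi_k(\mu)\le\mu\tau_k$. Starting the recursion at $\lceil k/2\rceil$ gives
$$\phi_k(\mu)\le(1-\mu)^{\lfloor k/2\rfloor}+\lambda_{\lceil k/2\rceil}/\mu,$$
which implies the third bound. Finally, $\phi_k/\lambda_k$ obeys an affine recursion whose slope tends to $1-\mu$ and whose constant term tends to $1$.

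**Lemma 2.3.** *Under Assumption 2.1, $\rho_k\gtrsim(k+1)^{-\gamma}$ whenever $k+1<k_\infty$. In the linear case with $P=1$, we also have $\|r_k\|\gtrsim(k+1)^{-\gamma}$.*

*Proof.* Condition (2.1) also holds for $F$. Applying $F'(u_k^\delta)$ to
$$\lambda_k(u_k^\delta-u_0)=-(u_{k+1}^\delta-u_k^\delta)-\omega d_k$$
therefore gives
$$(1-\eta)\lambda_k\|r_k-r_0\|\le(1+\eta)\|r_{k+1}-r_k\|+\omega\sqrt PL^2\|r_k\|.$$
Since $\|r_0\|\ge m/2$, the first claim follows. For one linear equation, $r_k=\phi_k(\omega AA^*)r_0$, and (2.5) gives $\|r_k\|\ge\lambda_k\|r_0\|$. ∎

## 3. Convergence analysis

The indices $k_*$ and $k_{**}$ need not be stopping times. We therefore derive estimates that hold for all iterates simultaneously, beginning with exact data.

### 3.1. The exact-data case

Let $\bar e_k$ be the error of (1.2) with data $y^\dagger$ and the same indices $i_k$.

**Lemma 3.1.** *Let Assumption 2.1 hold in the linear case. There are random vectors $v_k\in Y$ such that*
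$$\bar e_k=\phi_k(\omega A^*A/P)e_0+A^*v_k,$$
*and $V:=\sup_k\|v_k\|^2+\sum_k\|A^*v_k\|^2$ satisfies $\|V\|_p\lesssim1$.*

*Proof.* Let $Q_i$ be the orthogonal projection of $Y$ onto its $i$th factor, and put
$$S_k=(1-\lambda_k)I-\frac\omega PAA^*,\qquad\Delta_k=\omega(P^{-1}I-Q_{i_k})A\bar e_k.$$
The representation holds by induction with $v_0=0$ and $v_{k+1}=S_kv_k+\Delta_k$. We have $\mathbb E[\Delta_k\mid\mathcal F_k]=0$ and $\|\Delta_k\|\le\omega\|A\bar e_k\|$.

Since $\sum_k\lambda_k^{2\nu+1}<\infty$, Lemma 2.2 with $\delta=0$ and $\pi_k=1$ shows that $\Sigma:=\sum_k\|\Delta_k\|^2$ satisfies $\|\Sigma\|_p\lesssim1$. Because $0\le S_k\le I-\frac\omega PAA^*$,
$$\|v_{k+1}\|^2\le\|v_k\|^2-\frac\omega P\|A^*v_k\|^2+2\langle S_kv_k,\Delta_k\rangle+\|\Delta_k\|^2.$$
Let $V_n=\max_{k\le n}\|v_k\|^2+\sum_{k<n}\|A^*v_k\|^2$, and consider the martingale $N_k=\sum_{j<k}\langle S_jv_j,\Delta_j\rangle$. Summation gives
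$$V_n\lesssim\Sigma+\max_{k\le n}|N_k|.$$
The Burkholder–Davis–Gundy inequality [3], followed by the Cauchy–Schwarz inequality, gives
$$\Big\|\max_{k\le n}|N_k|\Big\|_p\le C_p\Big\|\Big(\sum_{k<n}|N_{k+1}-N_k|^2\Big)^{1/2}\Big\|_p\le C_p\|V_n\|_p^{1/2}\|\Sigma\|_p^{1/2}.$$
As $V_n$ is bounded, it follows that $\|V_n\|_p\lesssim\|\Sigma\|_p$. Let $n\to\infty$. ∎

### 3.2. Rates for noisy data

In the linear case, $\zeta_k:=e_k-\bar e_k$ is the IRSGD iterate for data $\xi$ and initial guess $0$. Applying (2.2) to it and minimizing over $z$, we find
$$\|\zeta_k\|^2\lesssim K(t_k)\le t_k\delta^2,\qquad K(t):=\inf_{z\in U}\big\{\|z\|^2+t\|Az-\xi\|^2\big\}.\tag{3.1}$$
We first bound $\psi:=\inf\Psi_2$, which also dominates $\inf\Psi_1$.

**Lemma 3.2.** *Let Assumption 2.1 hold. Suppose that the problem is linear, or that $\gamma=1$ and $b>2$. Then, for $n\ge1$,*
$$\Big\|\max_{k\le n}(k+1)^2X_k+\sum_{k<n}(k+1)^2\|r_k\|^2\Big\|_p\lesssim n^3\big(n^{-g(2\nu+1)}+\delta^2\big).\tag{3.2}$$
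*Moreover, $\|\psi\|_p\lesssim\delta^{2\sigma}$ for sufficiently small $\delta$.*

*Proof.* Apply Lemma 2.2 with $\pi_k=(k+1)^2$. Since $\lambda_k\lesssim1/t_k$ and $g(2\nu+1)\le2$, the first and last terms of $H_n$ have the required size. The middle term is
$$\sum_{k<n}\big(2k+3-\lambda_k(k+2)^2\big)_+X_k.$$
If $\gamma<1$, or if $\gamma=1$ and $b>2$, only finitely many coefficients are nonzero. The sum is then bounded, by (2.2).

In the remaining cases the problem is linear and $g=1$. By (2.5), $\mu^\nu\phi_k(\mu)\le(\mu\phi_k(\mu))^\nu\lesssim(k+1)^{-\nu}$. Lemma 3.1 and (3.1) thus give
$$X_k\lesssim(k+1)^{-2\nu}+\|A^*v_k\|^2+(k+1)\delta^2.$$
The middle term is at most $C(n^{2-2\nu}+nV+n^3\delta^2)$. Since $\nu\le\frac12$, (3.2) follows.

Now let $n=\lceil\delta^{2\sigma-2}\rceil$, so that $n^{-g(2\nu+1)}\le\delta^2$. By (2.2) and Assumption 2.1(i), $k_\infty\gtrsim\delta^{-2}$. Hence $k_\infty>2n$ for small $\delta$, and
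$$\psi\le\frac1n\sum_{k=n}^{2n-1}\Psi_2(k)\lesssim n^{-2}\sum_{k\le2n}(k+1)^2\|r_k\|^2.$$
By (3.2), $\|\psi\|_p\lesssim n\delta^2\lesssim\delta^{2\sigma}$. ∎

**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold in the linear case. Then $k_*$ and $k_{**}$ exist and, almost surely, for all $k$,*
$$\|e_k\|\lesssim(1+V)(\|r_k\|+\delta)^\theta+\sqrt{t_k}\,\|r_k\|.\tag{3.3}$$

*Proof.* We first show that
$$\|\zeta_k\|\le\tfrac12\|e_k\|+C\sqrt{t_k}\,\|r_k\|.\tag{3.4}$$
Under (N1), this is immediate from (3.1), and clearly $\Psi_1(k)\to\infty$.

Under (N2), we use $K(t)=\int t(1+t\mu)^{-1}d\mathfrak m$ and $K'(t)=\int(1+t\mu)^{-2}d\mathfrak m$. Splitting the first integral at $1/t$ gives, for $t\ge1$,
$$K(t)\le(1+\varkappa^{-2})\,t\,\mathfrak m([0,1/t])\le4(1+\varkappa^{-2})\,tK'(t).$$
Hence $K(Mt)\ge M^\alpha K(t)$ for $M,t\ge1$, where $1/\alpha=4(1+\varkappa^{-2})$. Since $Ae_k-\xi=r_k$, inserting $z=e_k$ in the definition of $K(Mt_k)$ gives
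$$\|\zeta_k\|^2\le CM^{-\alpha}K(Mt_k)\le CM^{-\alpha}\big(\|e_k\|^2+Mt_k\|r_k\|^2\big).$$
A large fixed $M$ yields (3.4).

By (2.2), $\|\bar e_k\|\le\|e_0\|$, so (3.4) implies $\|e_k\|\lesssim1+\sqrt{t_k}\|r_k\|$. Under (N2), therefore,
$$t_k^\alpha K(1)\le K(t_k)\le\|e_k\|^2+t_k\|r_k\|^2\lesssim1+\Psi_1(k).$$
As $K(1)>0$, we again have $\Psi_2(k)\ge\Psi_1(k)\to\infty$. Thus both minimizers exist.

Finally, Lemma 3.1 and the interpolation inequality give
$$|\langle\bar e_k,e_k\rangle|\le R\|(A^*A)^\nu e_k\|+\|v_k\|\|Ae_k\|\lesssim(1+V)(\|r_k\|+\delta)^{2\nu}\|e_k\|^{1-2\nu}.$$
Insert this and (3.4) into $\|e_k\|^2=\langle\bar e_k,e_k\rangle+\langle\zeta_k,e_k\rangle$. Then either $\|e_k\|\lesssim\sqrt{t_k}\|r_k\|$ or $\|e_k\|^{1+2\nu}\lesssim(1+V)(\|r_k\|+\delta)^{2\nu}$. Both alternatives imply (3.3). ∎

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold in the linear case. For every $1\le p<\infty$ and sufficiently small $\delta$,*
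$$\|u_{k_*}^\delta-u^\dagger\|_p\lesssim\delta^{\theta\sigma},\qquad\|u_{k_{**}}^\delta-u^\dagger\|_p\lesssim\delta^{\theta\sigma q}.$$
*If $P=1$, the second bound also holds for $k_*$.*

*Proof.* By Lemmas 3.1 and 3.2 and Hölder's inequality,
$$\|(1+V)\psi^\alpha\|_p\lesssim\delta^{2\sigma\alpha}\qquad\text{for each fixed }\alpha\ge0.\tag{3.5}$$
At $k=k_*$ we have $\|r_k\|^2\le t_k\|r_k\|^2\le\psi$. The first bound now follows from (3.3) and (3.5).

For the second bound, let $k=k_{**}$ and $\rho=\rho_k$. If $P=1$, we may instead take $k=k_*$ and $\rho=\|r_k\|$. In both cases, $\|r_k\|\le\rho$ and $(k+1)\rho^2\le\psi$. Lemma 2.3 gives $k+1\gtrsim\rho^{-1/\gamma}$. Since $2-1/\gamma=2/q$, we conclude that
$$\rho\lesssim\psi^{q/2}.$$
As $\sigma q\le1$, the first term in (3.3) is $O(\delta^{\theta\sigma q})$ in $L^p$.

If $\gamma\ge1$, the second term is at most $\psi^{1/2}$, which is $O(\delta^\sigma)$ in $L^p$. This suffices because $\theta q\le1$. If $\gamma<1$, then
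$$t_k\rho^2=\big((k+1)\rho^2\big)^\gamma\rho^{2-2\gamma}\lesssim\psi^{\gamma+q(1-\gamma)}=\psi^{q/2}.$$
The second term is then $O(\delta^{\sigma q/2})$ in $L^p$, which suffices because $\theta\le\frac12$. ∎

The splitting $e_k=\bar e_k+\zeta_k$ relied on linearity. With harmonic damping and $\nu=\frac12$, we can instead locate the selected index directly.

**Theorem 3.2.** *Let $F$ be possibly nonlinear. Suppose that Assumption 2.1 holds with $\nu=\frac12$, that (N1) holds, and that $\gamma=1$ and $b>2$. For sufficiently small $\delta$, the index $k_{**}$ exists and*
$$\|u_{k_{**}}^\delta-u^\dagger\|_p\lesssim\delta^{1/2},\qquad1\le p<\infty.$$

*Proof.* Existence follows from (N1) and $k_\infty\gtrsim\delta^{-2}$. Here $\sigma=\frac12$, so $\|\psi\|_p\lesssim\delta$ for every $p$. By (N1) and Lemma 2.3,
$$\Theta:=\delta(k_{**}+1)+\frac1{\delta(k_{**}+1)}\lesssim\frac\psi\delta.$$
Thus each moment of $\Theta$ is bounded uniformly in $\delta$.

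For $j\in\mathbb Z$, let $I_j=\{k\ge0:2^j\le\delta(k+1)<2^{j+1}\}$. Markov's inequality gives
$$\mathbb P(k_{**}\in I_j)\le\mathbb P(\Theta\ge2^{|j|-1})\lesssim2^{-4p|j|}.$$
If $I_j$ is nonempty, (3.2) with $n=\lceil2^{j+1}/\delta\rceil$ gives $\|\max_{k\in I_j}X_k\|_{2p}\lesssim2^{|j|}\delta$. Consequently,
$$\|X_{k_{**}}\|_p\le\sum_{I_j\ne\emptyset}\Big\|\max_{k\in I_j}X_k\Big\|_{2p}\,\mathbb P(k_{**}\in I_j)^{1/(2p)}\lesssim\delta\sum_{j\in\mathbb Z}2^{-|j|}\lesssim\delta.$$
This proves the claim. ∎

An admissible choice is $\lambda_k=3/(k+7)$.

## 4. Lower bounds and discussion

We now show that Theorem 3.1 is sharp. Fix $P$, $L$, $\omega$, $\nu$, $a$ and the damping sequence as in the linear case. Put $\beta=\omega L^2\le\frac12$ and $\mu_j=\beta2^{-j}$ for $j\ge0$.

Given positive definite $d\times d$ matrices $G_i\le\beta I$, define operators from $U=\mathbb R^d\times\ell^2$ to $Y_i=U\times\mathbb R$ by
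$$F_i(h,x)=\omega^{-1/2}\big(G_i^{1/2}h,\ (\sqrt{\mu_j}\,x_j)_{j\ge0},\ 0\big).\tag{4.1}$$
They are compact and injective, and $\|F_i\|\le L$. Take $u_0=0$, $u^\dagger=-(h,x)$ with $|h|=1$, and $\xi_i=(0,0,\delta/\sqrt P)$. The noise is orthogonal to the range, so (N1) and (N2) both hold with $\varkappa=1$.

The error is $e_k=\big(h_k,(\phi_k(\mu_j)x_j)_j\big)$, where
$$h_0=h,\qquad h_{k+1}=\big((1-\lambda_k)I-G_{i_k}\big)h_k+\lambda_kh.$$
The residual satisfies
$$\|r_k\|^2=\frac1\omega\sum_i\langle G_ih_k,h_k\rangle+\frac P\omega\sum_j\mu_j\phi_k(\mu_j)^2x_j^2+\delta^2.\tag{4.2}$$
In this section, constants may also depend on the $G_i$ and on $h$.

### 4.1. Premature stopping

If $h_k$ becomes small early, we can choose $x$ so that the rule stops before one component of $x$ has been recovered.

**Lemma 4.1.** *Fix the $G_i$, $h$ and $C_0\ge1$. There are $R,m,c>0$ with the following property. Whenever $\delta\le\rho\le1$, one can choose $x$ so that Assumption 2.1 holds and, along every sample path for which some $k$ satisfies*
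$$|h_k|\le C_0\rho,\qquad(k+1)\rho^2\le C_0\delta^{2\sigma},\tag{4.3}$$
*we have $\|e_{k_*}\|\ge c\rho^\theta$. If also $|h_{k+1}|\le C_0\rho$, then $\|e_{k_{**}}\|\ge c\rho^\theta$.*

*Proof.* We will choose $x$ with $\frac P\omega\sum_j\mu_jx_j^2\le\rho^2$. By (4.2), (4.3) and minimality, the selected index $\hat k$, which is $k_*$ or $k_{**}$ respectively, then satisfies
$$\Psi_1(\hat k)\le C_1\delta^{2\sigma},\qquad C_1=2aC_0(PL^2C_0^2+2).\tag{4.4}$$
Since $\|r_{\hat k}\|\ge\delta$, it follows that $\hat k+1\le C_1\delta^{2\sigma-2}$.

By (2.5), there is $c_1\in(0,\beta)$ such that $\phi_k(\mu)\ge\frac12$ whenever $\mu t_k\le c_1$. For $t\ge1$, let $j(t)$ be the least $j$ with $\mu_jt\le c_1$. Then $\mu_{j(t)}\asymp1/t$. Set
$$j_2=j\big((C_1\delta^{2\sigma-2})^g\big),\qquad\alpha=2\nu+1-1/g=\sigma(2\nu+1)>0.$$
We have $j(t_{\hat k})\le j_2$ and $\mu_{j_2}^\alpha\asymp\delta^{2\sigma}$.

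Let $\Lambda$ be a large constant, and let $j_1$ be the least $j$ with $2P\omega^{-1}\Lambda^2\mu_j^{2\nu+1}\le\rho^2$. For large $\Lambda$ we have $j_1\ge1$, so $\Lambda^2\mu_{j_1}^{2\nu+1}\asymp\rho^2$. Define
$$x_{j_1}=\Lambda\mu_{j_1}^\nu,\qquad x_j=\Lambda\mu_j^\nu(\mu_{j_2}/\mu_j)^{\alpha/2}\quad(j_1<j\le j_2),$$
and let $x_j=0$ otherwise. Summing geometric series gives
$$\frac P\omega\sum_j\mu_jx_j^2\le\rho^2,\qquad\sum_j\mu_j^{-2\nu}x_j^2\lesssim\Lambda^2.$$
Since the $G_i$ are positive definite and $|h|=1$, Assumption 2.1 holds with $R$ and $m$ independent of $\delta$ and $\rho$.

Let $j=j(t_{\hat k})$, so that $\hat k+1\asymp\mu_j^{-1/g}$. If $j>j_1$, then (4.2) gives
$$\Psi_1(\hat k)\gtrsim\mu_j^{1-1/g}x_j^2=\Lambda^2\mu_{j_2}^\alpha\gtrsim\Lambda^2\delta^{2\sigma},$$
with constants independent of $\Lambda$. Fix $\Lambda$ so large that this contradicts (4.4). Then $j\le j_1$, so $\phi_{\hat k}(\mu_{j_1})\ge\frac12$ and
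$$\|e_{\hat k}\|\ge\tfrac12x_{j_1}\ge c\rho^\theta.$$
This proves the lemma. ∎

### 4.2. Dips caused by sampling

For $P=1$, (2.5) gives $|h_k|\ge\lambda_k$. For $P\ge2$, a product of noncommuting positive contractions can reverse a direction. The error inserted by earlier damping steps can then cancel the error inserted by later ones.

**Lemma 4.2.** *Let $P\ge2$ and $d=3$.*

*(a) There are matrices $G_i$ as in (4.1), a unit vector $h$ and an integer $\bar k$ such that $\mathbb P(h_{\bar k}=0)>0$.*

*(b) There are matrices $G_i$ as in (4.1), a unit vector $h$ and constants $C>0$, $\gamma'>\gamma$ such that*
$$\mathbb P\Big(\min_{n\le k\le2n}|h_k|\le Cn^{-\gamma'}\Big)\to1\qquad(n\to\infty).$$

*Proof.* We construct $G_0$ and $G_1$, and take $G_i=G_0$ for $i\ge2$. Write $T_i=I-G_i$. A *word* is a finite list of indices in their order of use, and powers denote repetition.

*Step 1: reversing a direction.* Let $f=(1,0,0)$ and $\Pi_0=\operatorname{diag}(1,1,0)$. Let $\Pi_1$ be the orthogonal projection onto the plane $(1,1,1)^\perp$, and $\Pi_2$ the one onto the line through $(1,3,-4)$, which lies in that plane. Since $\Pi_0\Pi_1f=(2,-1,0)/3$,
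$$\langle\Pi_2\Pi_0\Pi_1f,f\rangle=-\tfrac1{78}.$$
We begin with the semidefinite matrices
$$G_0=\tfrac\beta2\operatorname{diag}(0,\varepsilon,1),\qquad G_1=\tfrac\beta2\big(I-\Pi_1+\varepsilon(\Pi_1-\Pi_2)\big).$$
For $\varepsilon=0$, we have $T_i^l\to\Pi_i$ as $l\to\infty$, for $i=0,1$. Hence $\langle\Pi_2T_0^lT_1^lf,f\rangle<0$ for some $l$. Fix $\varepsilon\in(0,1)$ small enough to preserve this inequality. Now $T_1^{l'}\to\Pi_2$ as $l'\to\infty$, so for some $l'$,
$$\langle T_1^{l'}T_0^lT_1^lf,f\rangle<0.\tag{4.5}$$

*Step 2: a negative determinant.* Consider the matrix recursion
$$M\mapsto T_iM+E,\qquad E=\operatorname{diag}(0,1,1),\tag{4.6}$$
started at $M^0=\operatorname{diag}\big(1,\frac2{\beta\varepsilon},\frac2\beta\big)$. Since $Ef=0$, (4.5) shows that $M_{11}<0$ after the word $1^l0^l1^{l'}$.

Further steps with $i=0$ leave the first row unchanged, while the other two rows converge to those of $M^0$. Thus $\det M<0$ after the word $\mathbf w=1^l0^l1^{l'}0^{l''}$, provided $l''$ is large.

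*Step 3: transfer to IRSGD.* Along the word $0^N\mathbf w$, whose length we call $\bar k$, define
$$\Phi_0=I,\quad\Phi_{k+1}=(T_{i_k}-\lambda_kI)\Phi_k+\lambda_kI,\qquad Z_0=0,\quad Z_{k+1}=T_{i_k}Z_k+I.$$
Then $h_k=\Phi_kh$. Put $J=\operatorname{diag}(1,\lambda_N^{-1},\lambda_N^{-1})$ and $J'=\operatorname{diag}(N^{-1},1,1)$. As $N\to\infty$, (2.5) and the geometric series give
$$\Phi_NJ\to M^0,\qquad Z_NJ'\to M^0,\qquad J'\to E,\qquad\lambda_{N+j}J\to E\quad\text{for fixed }j.$$
Hence $\Phi_{\bar k}J$ and $Z_{\bar k}J'$ both converge to the matrix obtained from (4.6) after $\mathbf w$. Fix $N$ so large that $\det\Phi_{\bar k}<0$ and $\det Z_{\bar k}<0$.

Adding a small positive multiple of $I$ to each $G_i$ preserves these signs. It also makes $G_i$ positive definite, with $G_i\le\beta I$.

Finally, replace every $G_i$ by $sG_i$, with $0\le s\le1$. At $s=0$ we have $\Phi_{\bar k}=I$ and $Z_{\bar k}=\bar kI$. By continuity, $\Phi_{\bar k}$ is singular for some $s_1\in(0,1)$, and $Z_{\bar k}$ is singular for some $s_2\in(0,1)$.

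Take $s=s_1$ and a unit vector $h\in\ker\Phi_{\bar k}$. Then $h_{\bar k}=0$ with probability at least $P^{-\bar k}$, which proves (a).

*Step 4: recurrent dips.* Take $s=s_2$ and a unit vector $h\in\ker Z_{\bar k}$. Along any sample path, $z_k=h_k/\lambda_k$ satisfies
$$z_{k+1}=\frac{\lambda_k}{\lambda_{k+1}}\big((T_{i_k}-\lambda_kI)z_k+h\big).$$
We have $0\le T_i-\lambda_kI\le\vartheta I$, where $\vartheta=\max_i\|T_i\|<1$, and $\lambda_k/\lambda_{k+1}=1+O(1/(k+1))$. Therefore $z_k$ is bounded uniformly over all paths, and
$$z_{k+1}=T_{i_k}z_k+h+O(1/t_k).$$
If the word $0^N\mathbf w$ occurs starting at time $k$, then $Z_{\bar k}h=0$ implies
$$|z_{k+\bar k}|\le\vartheta|z_k|+C/t_k.$$
Consequently, at the end $k$ of $j$ consecutive occurrences within $[n,2n]$,
$$|h_k|\lesssim n^{-\gamma}(\vartheta^j+n^{-g}).$$

Choose $j=\lfloor\log n/(2\bar k\log P)\rfloor$. A given block of $j\bar k$ indices consists of these occurrences with probability at least $n^{-1/2}$. The interval contains $\lfloor n/(j\bar k)\rfloor$ disjoint, independent blocks. For large $n$, the probability that all of them fail is at most $\exp(-c\sqrt n/\log n)$. This proves (b) with
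$$\gamma'=\gamma+\min\Big\{g,\ \frac{\log(1/\vartheta)}{2\bar k\log P}\Big\}.$$
∎

**Theorem 4.1.** *Fix $P$, $L$, $\omega$, $\nu$, $a$ and the damping sequence, with $2\omega L^2\le1$, $0<\nu\le\frac12$ and $\gamma(2\nu+1)>1$. For each statement below, there are a compact injective linear system and constants $R,m,c>0$ such that the statement holds for a family of solutions and data, indexed by small $\delta$, satisfying Assumption 2.1, (N1) and (N2) with $\varkappa=1$.*

*(a) For $P\ge1$, both rules have error at least $c\,\delta^{\theta\sigma q}$ along every sample path.*

*(b) For $P\ge2$, $\ \mathbb P\big(\|u_{k_*}^\delta-u^\dagger\|\ge c\,\delta^{\theta\sigma}\big)\ge c$.*

*(c) For $P\ge2$, there is $q'<q$ such that $\mathbb P\big(\|u_{k_*}^\delta-u^\dagger\|\ge c\,\delta^{\theta\sigma q'}\big)\to1$ as $\delta\to0$.*

*Together with Theorem 3.1, this shows that the exact worst-case order in $L^p$, $1\le p<\infty$, is $\delta^{\theta\sigma}$ for Rule 1 with $P\ge2$. It is $\delta^{\theta\sigma q}$ for Rule 1 with $P=1$ and for Rule 2 with any $P$.*

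*Proof.* In each case we verify (4.3) with a fixed $C_0$ and apply Lemma 4.1.

(a) Take $d=1$, $G_i=\beta$ and $h=1$. By (2.5), $h_k=\phi_k(\beta)\lesssim(k+1)^{-\gamma}$. Let $\rho=\delta^{\sigma q}$ and $k=\lceil\rho^{-1/\gamma}\rceil$. Then $|h_k|+|h_{k+1}|\lesssim\rho$ and
$$(k+1)\rho^2\le3\rho^{2/q}=3\delta^{2\sigma}.$$

(b) Use Lemma 4.2(a) with $k=\bar k$ and $\rho=\delta^\sigma$.

(c) Use Lemma 4.2(b) with
$$q'=\frac{2\gamma'}{2\gamma'-1},\qquad\rho=\delta^{\sigma q'},\qquad n=\lceil\rho^{-1/\gamma'}\rceil.$$
With probability tending to one, some $k\le2n$ satisfies $|h_k|\le C\rho$. For this $k$, we have $(k+1)\rho^2\lesssim\rho^{2/q'}=\delta^{2\sigma}$. ∎

The probability in (b) is independent of $\delta$, but it may be very small. Part (c) shows that a polynomial loss is not confined to rare sample paths.

### 4.3. Comparison of damping sequences

From (1.3),
$$\theta\sigma q=\begin{cases}\theta\Big(1-\dfrac{1-2\theta}{2\gamma-1}\Big),&\dfrac1{2\nu+1}<\gamma\le1,\\[3mm]\theta^2\,\dfrac{2\gamma}{2\gamma-1},&\gamma\ge1.\end{cases}$$
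Thus $\gamma=1$ maximizes the exponent for every $\nu\le\frac12$, and it is the only maximizer when $\nu<\frac12$. The best decay therefore requires no knowledge of $\nu$ in this range, and it lies just outside the summable regime of [1]. The optimal exponent $\theta$ is attained exactly when $\nu=\frac12$ and $\frac12<\gamma\le1$.

| Damping | Rule 1, $P\ge2$ | Rule 2, any $P$; Rule 1, $P=1$ |
|---|---|---|
| $k^{-3/4}$ | $1/6$ | $1/2$ |
| $k^{-1}$ | $1/4$ | $1/2$ |
| $k^{-2}$ | $1/4$ | $1/3$ |
| $k^{-3}$ | $1/4$ | $3/10$ |

**Table 1.** Exact worst-case exponents of $\delta$ for linear systems with $\nu=\frac12$.

**Remark 4.1 (No damping).** Let $\lambda_k\equiv0$, and put $g=1$ and $\sigma=\theta$. The proofs of Lemmas 2.1, 2.2, 3.1–3.3 and 4.1 still apply. The first part of the proof of Theorem 3.1 then gives the bound $O(\delta^{\theta^2})$ for both rules.

Conversely, apply Lemma 4.1 with $d=1$, $G_i=\beta$, $k=\lceil\beta^{-1}|\log\delta|\rceil$ and $\rho=\delta^\theta|\log\delta|^{-1/2}$. Both rules have error at least $c\,\delta^{\theta^2}|\log\delta|^{-\theta/2}$. The second residual alone therefore does not improve the exponent, and the gain is due to the damping.

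**Remark 4.2 (Too much damping).** Suppose that $\gamma(2\nu+1)<1$. Choose $\nu'>\nu$ with $\gamma(2\nu'+1)<1$, and take $x_j=\mu_j^{\nu'}$ in (4.1). This solution satisfies a source condition of order $\nu$. The component $j(t_k)$ gives
$$\Psi_1(k)\gtrsim(k+1)^{1-\gamma(2\nu'+1)},\qquad\|e_k\|\gtrsim t_k^{-\nu'}.$$
Since $\Psi_2(0)\lesssim1$, both selected indices stay bounded as $\delta\to0$, and neither rule converges.

## 5. Conclusion

We have determined how polynomial damping affects the worst-case accuracy of Hanke–Raus stopping for linear IRSGD under Assumptions 2.1 and 2.2. For one equation, harmonic damping doubles the rate exponent. For two or more equations, the original rule loses this gain because it can select an accidental dip of the residual. Two consecutive residuals cannot dip together, and using both restores the gain. Under the hypotheses of Theorem 3.2, the modified rule is also order optimal for nonlinear systems.

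Several questions remain open. Our lower bounds use solutions that depend on $\delta$, so they do not determine the almost sure rate of Rule 1 for a fixed solution. We have not treated $\nu>\frac12$ or the boundary case $\gamma(2\nu+1)=1$, and we have not optimized the dependence of the constants on $P$.
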